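# Only Affine Q-Guidance Survives Memory: Monte Carlo Critics for Non-Markovian Offline Goal-conditioned RL

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline goal-conditioned RL (GCRL) often learns from data whose collector has memory. QHyer (Lei et al., 2026) handles such data with a history-dependent actor, steered by a Monte Carlo critic that sees only the current state and action. We ask which ways of steering by a Monte Carlo critic still reach the goal, and classify them for deterministic environments and exact estimates. Suppose that actor and critic have the same context length. Among piecewise continuous rules that increase the expected critic value, only the affine reweightings $\pi\propto\beta\,(1-\lambda+\lambda Q)$ of the cloned policy $\beta$ reach the goal in polynomial time on every dataset. If the context lengths differ, or the actor is already trained on hindsight goals, the only such rule ignores the critic. Every other rule needs exponential time on data from two demonstrators who both reach the goal in linear time. This includes greedy selection, best-of-$N$ sampling, guidance with weight above one, and expectile conditioning. We also locate the threshold in memory: for QHyer's design, one step of collector memory is harmless and two steps can cause exponential failure.

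## 1 Introduction

Many offline GCRL methods estimate the probability that a goal appears in the discounted future of a state-action pair, and then prefer actions for which it is high. The estimate may come from a contrastive critic (Eysenbach et al., 2022a), a Normalizing Flow (Lei et al., 2025), or a ratio of two cloned policies (Frans et al., 2025). For a Markovian collector, this Monte Carlo (MC) critic is the collector's Q-function. The policy improvement theorem then justifies every rule that increases its expected value.

Play data is not Markovian (Park et al., 2025). QHyer (Lei et al., 2026) responds by giving the actor a long context. Its critic remains a function of one state and one action, and the actor is conditioned on a high expectile of that critic. On such data an MC critic need not satisfy a Bellman equation (Ghugare et al., 2024; Lawson et al., 2026). This design raises a question that, to our knowledge, has not been studied: *which uses of an MC critic remain valid when the collector has memory, and does memory in the actor help?*

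We answer it for every pair of actor and critic context lengths. Call a method *safe* if its expected time to the goal is always polynomial in the horizon and the coverage parameters. With equal contexts, the safe rules form a one-parameter family running from behavior cloning to hindsight goal-conditioned cloning. With unequal contexts, or an actor already trained on hindsight goals, no use of the critic is safe (Theorem 3.1). If the critic sees $L$ past transitions and the actor at least $L+2$, failure begins exactly at data of Markov order $L+2$ (Theorem 3.2).

Safety of the affine family follows from an occupancy argument of a familiar kind. Our main contribution is the converse. We convert any departure from that family, even at a single input, into a corridor in which the learned policy drifts away from the goal.

## 2 Background

### 2.1 Offline GCRL with History-Dependent Data

The environment has finitely many states and actions, deterministic transitions, and a goal state $g$. A *dataset* is a stationary process $(s_t,a_t)_{t\in\mathbb Z}$ that obeys the dynamics. This models unlimited amounts of long play trajectories. The context of length $K\ge0$ is
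$$c_t^K=(s_{t-K},a_{t-K},\dots,a_{t-1},s_t).$$
The data has *order $k$* if the law of $a_t$ given the whole past depends only on $c_t^k$. Markovian data has order $0$. We write $T=\min\{t\ge0:s_t=g\}$.

### 2.2 Monte Carlo Q-Value Estimation

Let $\gamma=1-1/H$ with $H>1$. The return, and the exact MC critic with context length $L$, are
$$R_t=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbf 1[s_{t+j+1}=g],\qquad Q_L(c,a)=\mathbb E[R_0\mid c_0^L=c,\ a_0=a].$$
QHyer's flow estimates $\log Q_0$. We will often use the identity
$$R_{t-1}=\gamma R_t\quad\text{whenever }s_t\ne g.\tag{1}$$

An actor with context length $K$ starts from one of two *priors*:

- The *plain prior* is the cloned policy $\beta_K(a\mid c)=\mathbb P(a_0=a\mid c_0^K=c)$.
- The *hindsight prior* is cloned on geometrically sampled future goals. By Bayes' rule it is proportional to $\beta_K(a\mid c)\,Q_K(c,a)$.

### 2.3 Rules for Policy Extraction

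At each step, list the $d$ actions in the support of the prior. Let $p$ be their prior probabilities and $q\in(0,1)^d$ their critic values. A *rule* $\Phi$ returns the distribution $\Phi(p,q)$ from which the action is drawn. We require $\Phi$ to commute with permutations of the actions and, for each $d$, to be continuous on some dense open set. A *pipeline* consists of $K$, $L$, a choice of prior, and a rule.

A rule is *improving* if, for all $(p,q)$,
$$\sum_a\Phi_aq_a\ge\sum_ap_aq_a\ \ \text{(plain prior)},\qquad \sum_a\Phi_a\log q_a\ge\sum_ap_a\log q_a\ \ \text{(hindsight prior)}.$$
Greedy selection, best-of-$N$ sampling, exponential advantage weighting, and guidance $\Phi_a\propto p_aq_a^\alpha$ with $\alpha\ge0$ satisfy both inequalities.

QHyer uses the hindsight prior and $L=0$. Its predicted token is the $\tau$-expectile $e_\tau$ of $\log q$ under $p$. With finitely many actions, $e_\tau$ is usually not a value seen in training, so the actor must interpolate. We model *expectile conditioning* by any rule that delivers the requested token on average:
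$$\sum_a\Phi_a\log q_a=e_\tau.\tag{2}$$
One example is $\Phi_a\propto p_a\,|\tau-\mathbf 1[\log q_a<e_\tau]|$, the implicit policy of Hansen-Estruch et al. (2023) applied to $\log q$. For $\tau>1/2$, every rule satisfying (2) is improving and differs from $\Phi(p,q)=p$.

## 3 Which Uses of the Critic Survive Memory

We describe two obstacles informally (Sections 3.1 and 3.2) and then state the classification (Section 3.3).

### 3.1 Limitation 1: The Critic Identifies the Demonstrator

**How Style Becomes Value.** Consider a corridor of $n$ sites with the goal at one end. Each site has one forward action and two interchangeable backward actions. Two demonstrators use them with the relative frequencies below, plus a small forward bias.

| | forward | backward A | backward B |
|---|---|---|---|
| Demonstrator 0 | 4 | 3 | 1 |
| Demonstrator 1 | 4 | 1 | 3 |
| Approximate critic | 1/2 | 1/4 | 3/4 |

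Both reach the goal in $O(n)$ steps. Demonstrator 1 lingers there, while demonstrator 0 soon leaves. When $H$ is a large multiple of $n$, the expected return is close to the demonstrator's index. The critic therefore reports the posterior probability of demonstrator 1, and its favorite action points backward.

**Why Linear Weighting Is Immune.** Multiplying the pooled frequencies by the critic recovers the frequencies of demonstrator 1. These form a conserved flow, so the errors on the two backward actions cancel. A strictly convex weight destroys the cancellation, and the resulting bias compounds over $n$ sites. We show that every non-affine rule creates such a bias in some periodic corridor.

### 3.2 Limitation 2: Actor Context Does Not Repair the Critic

**Why One Step of Memory Is Free.** A state-action critic already sees one full transition. If the collector remembers only its previous transition, the critic's input determines the law of the future, and a Bellman equation holds.

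**Why Two Steps Are Not.** Give each action an irrelevant binary tag. One demonstrator repeats its tag and the other alternates. Two past transitions reveal the demonstrator to the actor, but a single tag reveals nothing to the critic. The actor then models the collector perfectly, while the critic keeps favoring actions for a clue that the actor no longer needs.

### 3.3 Theoretical Analysis

**Setup.** Let $M=\max(K,L)$. Call a context, or a context-action pair, *observed* if it has positive probability in the data. Over observed pairs with context length $M$, let $\rho_{\min}$ be the least probability and $q_{\min}$ the least value of $Q_M$. We assume $q_{\min}>0$ and set
$$\kappa=\max\{H,\ 1/\rho_{\min},\ 1/q_{\min}\}.$$

A pipeline is **safe** if a single polynomial in $\kappa$ bounds its $\mathbb E[T]$ for all environments, datasets, horizons and observed initial contexts.

A pipeline **fails exponentially** if there are constants $b,C>0$ and, for infinitely many $n$, an instance with the following properties:

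1. It has at most $Cn$ states and $C$ actions per state, with $H\le Cn$ and $\kappa\le n^C$.
2. Given any past, the data reaches $g$ within $Cn$ expected steps.
3. From some observed context, the learned policy has $\mathbb P(T\le t)\le t\,e^{-bn}$ for all $t$.

Such a pipeline is not safe.

**Theorem 3.1 (Classification of Safe Pipelines).** *Fix $K,L\ge0$, a prior, and an improving rule $\Phi$.*

*(a) If the prior is plain and $K=L$, the pipeline is safe if and only if there is a constant $\lambda\in[0,1]$ such that, for all $(p,q)$,*
$$\Phi_a(p,q)\propto p_a\,(1-\lambda+\lambda q_a).\tag{3}$$

*(b) If $K\ne L$ or the prior is the hindsight prior, the pipeline is safe if and only if $\Phi(p,q)=p$ for all $(p,q)$.*

*Every such pipeline that is not safe fails exponentially on data pooled from two Markovian demonstrators.*

**Theorem 3.2 (Sharp Memory Threshold).** *Fix either prior and an improving rule $\Phi$.*

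*(a) On data of order at most $\min(K,L+1)$, from every observed context,*
$$\mathbb E[T]\le\frac{2}{q_{\min}}\left\lceil H\log\frac2{q_{\min}}\right\rceil .$$

*(b) If $K\ge L+2$ and $\Phi$ is not the rule $\Phi(p,q)=p$, the pipeline fails exponentially on data of order $L+2$. The same datasets work for every such $K$.*

Take expectile conditioning with $L=0$, $K\ge2$ and any $\tau>1/2$. It reaches the goal in polynomial time on all data of order one, and it fails exponentially on some data of order two. Part (a) also applies to each demonstrator of Theorem 3.1 separately: trained on either one alone, the pipeline succeeds in polynomial time. Appendix C contains the proofs.

## 4 Examples and Ablations

The results in this section are calculations and theorems. We report no experiments.

**Q: How large is the effect for common rules?**

**A:** In the corridor of Section 3.1, the plain prior is $(\frac12,\frac14,\frac14)$ and the hindsight prior is $(\frac12,\frac18,\frac38)$. The table gives the probability of moving forward as the forward bias and the error in the critic row tend to zero.

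| Rule | Forward probability |
|---|---|
| Plain or hindsight cloning | $1/2$ |
| Guidance, $\alpha=2$, plain prior | $4/9$ |
| Best-of-2, hindsight prior | $3/8$ |
| Expectile conditioning, $\tau=0.9$ | at most $0.21$ |
| Greedy | $0$ |

For the expectile row, $e_{0.9}=\log\frac12+0.3204\ldots$, so (2) forces mass at least $0.3204/\log\frac32>0.79$ on backward B. Every entry below $1/2$ gives an exponential hitting time.

**Q: Must the data be arranged against the goal?**

**A:** No. Independent differences in style, with no preferred direction, already cause a superpolynomial slowdown. Give each site two forward and two backward actions, and let both demonstrators choose each direction with probability $1/2$. For each site and direction, draw $u$ uniformly and independently from $[\frac14,\frac34]$. Demonstrator 1 splits that direction between its two actions as $(u,1-u)$, and demonstrator 0 as $(1-u,u)$. As before, only demonstrator 1 lingers at the goal. Appendix C.4 specifies the boundary states.

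**Proposition 4.1 (Random Corridors).** *Take $K=L=0$, $H=n^3$, the plain prior, and $\Phi_a\propto p_aw(q_a)$ with $w$ positive and locally Lipschitz on $(0,1)$. Start at the end opposite the goal, and let $\mathbb E[T]$ be conditional on the corridor. Then, in distribution,*
$$\frac{\log\mathbb E[T]}{\sqrt n}\ \longrightarrow\ \sigma\max_{0\le s\le t\le1}(B_t-B_s),\qquad\sigma^2=2\operatorname{Var}\log\big(w(u)+w(1-u)\big),$$
*where $B$ is standard Brownian motion.*

We have $\sigma>0$ whenever $w$ is strictly convex or strictly concave. This covers every positive guidance weight other than $1$. The demonstrators need only $O(n^2)$ steps.

**Q: Can an MC method be made greedier without becoming unsafe?**

**A:** Yes, if the nonlinearity is applied to the return before averaging, as in reward-weighted regression (Peters & Schaal, 2007). This changes the regression target, so Theorem 3.1 does not apply.

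**Proposition 4.2 (Sharpening Before Averaging).** *Let $\alpha\ge1$ and $\pi(a\mid c)\propto\beta_K(a\mid c)\,\mathbb E[R_0^\alpha\mid c_0^K=c,a_0=a]$. On every dataset and from every observed context,*
$$\mathbb P(T>t)\le\rho_{\min}^{-1}\,\big(\gamma^t/q_{\min}\big)^\alpha .$$

Thus, for each $\alpha>1$, the weight $\mathbb E[R^\alpha]$ is safe and the weight $(\mathbb E[R])^\alpha$ is not.

## 5 Conclusion

On Markovian data, every improving use of an MC critic reaches the goal in polynomial time. Under arbitrary memory, only affine reweighting keeps this guarantee, and the critic can be used at all only if its context matches the actor's. Within our model, QHyer's critic tolerates exactly one step of collector memory, however far the actor looks back.

**Limitations and future work.** Our results assume exact estimates, stationary data and deterministic transitions. The rule is fixed across instances, so tuning it separately for each dataset is not covered. We model QHyer's network by (2) and omit its past Q-tokens, which during training are functions of the context and goal. The theorems concern worst cases and do not dispute reported benchmark results. Measuring how much of a learned critic reflects demonstrator identity is a natural next step.

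## Appendix A. Related Work

**Policy Improvement from a Behavior Critic.** Frans et al. (2025) prove that monotone advantage reweighting improves a Markovian reference policy, and apply this to $\beta Q^\alpha$ for all $\alpha\ge0$. Russo (2026) characterizes success conditioning, the analogue of $\alpha=1$, as a trust-region update. He notes that mixtures of policies can be handled by taking the entire history as the state. Theorem 3.2(a) is the classical improvement argument applied to contexts. Theorem 3.1 shows that no fixed window can replace the entire history, and identifies the rules for which this does not matter.

**Q-Conditioned Sequence Modeling.** Liu et al. (2025) prove convergence to a stitched policy defined by the best trajectory return in the data. Lei et al. (2025) condition on an expectile of an MC critic, and Lei et al. (2026) state a bound relative to a policy defined by a maximum over trajectories. We study the time to reach the goal under the critic that is actually trained, which has already averaged over trajectories.

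**Failures on Heterogeneous Data.** Eysenbach et al. (2022b) show that outcome-conditioned cloning can lower performance by averaging over tasks. Ghugare et al. (2024) and Lawson et al. (2026) distinguish the futures of individual demonstrators from those of their Markovian mixture, and study the resulting lack of stitching. The posterior-mixture form of the MC critic used in Lemma C.1 appears in Lawson et al. (2026). Huang et al. (2026) study contrastive critics under a confounder that also affects transitions. Lazzati et al. (2026) give an example in which cloning turns a persistent demonstrator into a random walk. These works exhibit failures of particular methods. We classify all rules of Section 2.3, using instances with deterministic transitions and polynomial coverage in which no stitching is needed.

**Mathematical Tools.** Replacing a history-dependent policy by a Markovian one with the same occupancies goes back to Derman & Strauch (1966). Our traps are periodic ratchets of the kind behind Parrondo's paradox (Harmer & Abbott, 1999). The second step of Lemma C.2 adapts the marginalization argument for linear opinion pools (Aczél & Wagner, 1980; McConway, 1981). There marginalization is an axiom, whereas here it is derived from goal-reaching. Proposition 4.1 reduces to the random potential of Sinai (1982).

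## Appendix B. Notation and Assumptions

### B.1 Conventions

Away from the goal, critic values at observed pairs lie in $[q_{\min},1)$. The lower bound holds because $Q_L$ is an average of $Q_M$. A value of $1$ would mean that the data stays at $g$ forever, contradicting Poincaré recurrence.

By stationarity, actions in the support of the prior keep the actor's context observed. If $K<L$, the critic may be queried at an unobserved pair. It may then return any value in $(0,1)$, and no result depends on this choice.

### B.2 Corridors

Let $\mathcal X=(0,\infty)^2$. For $x=(x^0,x^1)\in\mathcal X$, put $|x|=x^0+x^1$ and $q(x)=x^1/|x|$. Coordinate $z$ will be the frequency of an action under demonstrator $z$.

A *site* is a finite list $\mathbf x=(x_a)$ of weights in $\mathcal X$, divided into nonempty backward and forward classes with totals $x^-$ and $x^+$. We write it as (backward weights $\mid$ forward weights).

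Take sites $\mathbf y_1,\dots,\mathbf y_n$ and a *flux* $\delta\in\mathcal X\cup\{0\}$ such that
$$y_i^+=y_{i+1}^-+\delta\quad(1\le i<n),\qquad y_n^+-\delta\in\mathcal X.\tag{4}$$
The *corridor* with parameters $J\ge0$ and $\Lambda\ge1$ is built on the states $0,1,\dots,n$ and $g=n+1$.

- At site $i$, forward actions lead to $i+1$ and backward actions to $i-1$.
- State $0$ has one action, which leads to $1$ and has weight $y_0^+=y_1^-+\delta$.
- The goal has an action to $n$ of weight $y_n^+-\delta$, a self-loop of weight $(1,\Lambda n)$, and, if $\delta\ne0$, an action to $0$ of weight $\delta$.
- All transitions into site $i$ are routed through a common *approach*: a chain of $J$ extra states, each with one action of weight $y_i^++y_i^-$.

Because of the approach, each site has only one context of any length at most $J$.

By (4), incoming and outgoing weights agree at every state. Demonstrator $z\in\{0,1\}$ is the stationary Markov chain that picks actions in proportion to coordinate $z$. The dataset draws $z$ once, in proportion to the total weight in that coordinate. Hence $\mathbb P(z,s_0=s,a_0=a)$ is proportional to coordinate $z$ of the weight of $(s,a)$. We write $Q^z$ for the critic of demonstrator $z$ alone.

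Suppose that a policy moves forward with probability $f_i$ on each passage through site $i$, independently of earlier passages, and starts at state $0$. If some $f_i=0$, it never reaches $g$. If all $f_i\in(0,1)$, the gambler's ruin formula says that an excursion from $0$ reaches $g$ with probability $\big(\sum_{j=0}^n\prod_{i=1}^j\frac{1-f_i}{f_i}\big)^{-1}$. At most $t$ excursions begin in $t$ steps, so
$$\mathbb P(T\le t)\le t\prod_{i=1}^n\frac{f_i}{1-f_i}.\tag{5}$$

### B.3 Traps

Let $\ell(x)$ be either $|x|$ or $x^1$. Define
$$\Psi(\mathbf x)=\Phi(p,q),\qquad p_a\propto\ell(x_a),\quad q_a=q(x_a).$$
The map $\mathbf x\mapsto(p,q,\sum_a\ell(x_a))$ is a homeomorphism. Therefore $\Psi$ commutes with permutations, is unchanged when all weights are multiplied by one scalar, and is continuous on a dense open set. Let $U_d\subseteq\mathcal X^d$ be the interior of its set of continuity points. For a site $\mathbf x$, let $f(\mathbf x)$ be the mass that $\Psi(\mathbf x)$ puts on the forward actions.

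A *cycle with flux $\delta$* is a sequence of $r\ge2$ sites with $x_j^+=x_{j+1}^-+\delta$, indices taken modulo $r$. It is a *trap* if $\delta\in\mathcal X$ and there is $\theta\in(0,1)$ such that
$$\prod_{j=1}^rf(\mathbf x'_j)\le\theta\prod_{j=1}^r\big(1-f(\mathbf x'_j)\big)\tag{6}$$
whenever $\mathbf x'_r=\mathbf x_r$ and each $\mathbf x'_j$ with $j<r$ is sufficiently close to $\mathbf x_j$. No continuity is required at the last site.

## Appendix C. Proofs of Theoretical Results

### C.1 Three Lemmas

**Lemma C.1 (The Critic Is a Posterior).** *Fix $K$, $L$, $J$, a bound on the number of actions per site, and $\eta\in(0,\frac12)$. Suppose that $\delta$, $y_n^+-\delta$ and all site weights lie in a fixed compact subset of $\mathcal X$. There are constants $\Lambda$ and $C_0$, independent of $K$ and $L$, such that the following holds uniformly for large $n$ and $H=C_0n$. Each demonstrator reaches $g$ from every state in $O(n)$ expected steps, $\kappa\le n^{O(1)}$, and*
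$$|Q^z(s,a)-z|\le\eta,\qquad|Q_L(c,a)-\mathbb P(z=1\mid c,a)|\le\eta .$$

*Proof.* Work in coordinate $z$. Count moves between the states $0,\dots,n+1$, each of which takes at most $J+1$ steps. Let $t_i$ be the expected number of moves from $i$ to $i+1$. Then $t_0=1$, and first-step analysis together with (4) gives
$$y_i^+t_i=y_i^++y_i^-+\Big(1-\frac{\delta}{y_{i-1}^+}\Big)\,y_{i-1}^+t_{i-1}.\tag{7}$$
The factor in parentheses is bounded away from $1$, so $t_i=O(1)$. Hence the largest expected hitting time $\bar T$ is $O(n)$, uniformly in $\Lambda$.

If $(s,a)$ leads to $s'$, the Markov property gives $Q^z(s,a)=v_z\,\mathbb E^z_{s'}[\gamma^T]$, where
$$v_z=(1-\gamma)\sum_{j\ge0}\gamma^j\,\mathbb P^z_g(s_j=g)\in[1/H,1].$$
Since $\gamma^T\ge1-T/H$, all values of $Q^z$ lie in an interval of length $\bar T/H$. Their stationary average is $\mathbb P(s_0=g\mid z)$. This is $O(1/n)$ for $z=0$ and $1-O(1/\Lambda)$ for $z=1$. Therefore
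$$|Q^z(s,a)-z|\le\bar T/H+O(1/n+1/\Lambda),\tag{8}$$
and the right side is at most $\eta$ for large $C_0$, $\Lambda$ and $n$.

Each demonstrator is Markovian, so $Q_L(c,a)=\sum_z\mathbb P(z\mid c,a)\,Q^z(s,a)$. This gives the second estimate. The same formula for $Q_M$ gives $q_{\min}\ge1/(2H)$. Finally, all positive stationary and transition probabilities are $\Omega(1/n)$, so $\rho_{\min}=\Omega(n^{-M-1})$. ∎

**Lemma C.2 (Rigidity).** *If $\Psi$ has no trap, there is a nonzero linear function $W(x)=w_0x^0+w_1x^1$ with $w_0,w_1\ge0$ such that $\Psi_a(\mathbf x)=W(x_a)/\sum_{a'}W(x_{a'})$ for every list $\mathbf x$.*

*Proof.* We begin with an observation. Every cycle with zero flux whose sites lie in the sets $U_d$ satisfies
$$\prod_jf(\mathbf x_j)=\prod_j\big(1-f(\mathbf x_j)\big).\tag{9}$$
If the left side were smaller, adding a small $\delta\in\mathcal X$ to one forward weight of each site would give a trap. If it were larger, we would first reverse the cycle and exchange forward with backward.

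We also use the Kuratowski–Ulam theorem in this form: a dense open subset of a product of two Euclidean open sets has dense sections over a residual set of first coordinates. Residual sets are dense, and countable intersections of them are residual.

**First, Two Actions.** Let $\phi(x,y)=f(x\mid y)$, so that $\phi(x,y)+\phi(y,x)=1$. Suppose that $\phi$ vanished on a neighborhood of some $(x,y)$. Then $(x\mid y+\delta),\,(y\mid x+\delta)$ would be a trap for small $\delta$. By symmetry, $\phi$ cannot equal $1$ on an open set either. Thus
$$\mathcal O=\{(x,y)\in U_2:0<\phi(x,y)<1\}$$
is dense and open. It is also symmetric and invariant under scaling.

On $\mathcal O$ define the odds $h(x,y)=\phi(x,y)/\phi(y,x)$. Applying (9) to the cycle $(m\mid x),(x\mid x'),(x'\mid m)$ gives
$$h(x,x')=h(m,x')/h(m,x)\tag{10}$$
whenever the three pairs lie in $\mathcal O$.

**Second, Linearity at a Fixed Total.** Call a triple $(x,y,v)$ *regular* if it lies in $U_3$ and the pairs $(y+v,x)$, $(x+v,y)$, $(x+y,v)$ lie in $\mathcal O$. Each pair is the image of the triple under a continuous open map, so regular triples form a dense open set.

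For a regular triple, (9) applied to the cycle $(y,v\mid x),(x\mid y+v)$ shows that $\Psi$ gives probability $\phi(y+v,x)$ to $x$. The same argument applies to $y$ and $v$. With $m=x+y+v$ and $\phi_m(x)=\phi(m-x,x)$, we obtain
$$\phi_m(x)+\phi_m(y)+\phi_m(v)=1.\tag{11}$$

Call $m$ *good* if regular triples are dense among the triples with sum $m$. Dividing a triple coordinatewise by its sum identifies $\mathcal X^3$ with a product, so the good $m$ form a residual set. Fix a good $m$, and let
$$\mathcal B_m=\{x\in\mathcal X:m-x\in\mathcal X\},\qquad\mathcal D_m=\{x\in\mathcal B_m:(m-x,x)\in\mathcal O\}.$$
The set $\mathcal D_m$ is open and dense in $\mathcal B_m$. By continuity, (11) holds for all triples in $\mathcal D_m^3$ with sum $m$.

Given $x_0\in\mathcal B_m$, choose $y\in\mathcal D_m$ with $m-x_0-y\in\mathcal D_m$. For $x\in\mathcal D_m$ near $x_0$ we have $\phi_m(x)=1-\phi_m(y)-\phi_m(m-x-y)$, and the right side has a limit at $x_0$. So the restriction of $\phi_m$ to $\mathcal D_m$ has a continuous extension $W_m$ to $\mathcal B_m$. The extension satisfies (11) for all triples with sum $m$, and also $W_m(x)+W_m(m-x)=1$.

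For $x,y\in\mathcal B_{m/2}$, equation (11) gives $W_m(x)+W_m(y)=2W_m(\frac{x+y}2)$. Hence $W_m$ is affine on $\mathcal B_{m/2}$. The identity $W_m(v)=1-2W_m(\frac{m-v}2)$ then makes it affine on all of $\mathcal B_m$. Subtracting the two-term identity from the three-term identity shows that its constant term is zero. Thus $W_m$ is linear, with nonnegative coefficients and $W_m(m)=1$.

The map $m\mapsto W_m$ is continuous on the good set. Indeed, $W_m$ is determined by the values $\phi(m-x,x)$ at two linearly independent points $x\in\mathcal D_m$, and these points stay in $\mathcal D_{m'}$ for $m'$ near $m$.

**Third, Removing the Dependence on the Total.** Fix a good $m$ for which $\{x:(m,x)\in\mathcal O\}$ is dense, and put $W=W_m$. Let $\mathcal Y$ be the set of $x$ such that, for every integer $j\ge1$, the pair $(m,x/j)$ lies in $\mathcal O$ and $m+x/j$ is good. This set is residual.

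For $x\in\mathcal Y$ we have $\phi(m,x/j)=W_{m+x/j}(x)/j$, so $j\,h(m,x/j)\to W(x)>0$. For $x,x'\in\mathcal Y$ with $(x,x')\in\mathcal O$, scale invariance and (10) give
$$h(x,x')=h(x/j,x'/j)=\frac{h(m,x'/j)}{h(m,x/j)}\ \longrightarrow\ \frac{W(x')}{W(x)}.$$
By density and continuity, $h(x,x')=W(x')/W(x)$ on all of $\mathcal O$.

**Finally, Arbitrary Lists.** Let $\mathbf x$ be any site, possibly a point of discontinuity. The three sites
$$(x^+-\delta\mid y+\delta),\qquad(y\mid x^-+\delta),\qquad\mathbf x$$
form a cycle with flux $\delta$. Each of the first two depends on $(\delta,y)$ through an affine bijection of $\mathbb R^4$. So both lie in $\mathcal O$ for a dense set of $(\delta,y)\in\mathcal B_{x^+}\times\mathcal X$. For these choices, the absence of a trap gives
$$f(\mathbf x)\,W(y+\delta)\,W(x^-+\delta)\ \ge\ \big(1-f(\mathbf x)\big)\,W(x^+-\delta)\,W(y).$$
Letting $\delta\to0$ and $y\to(1,1)$ yields $f(\mathbf x)W(x^-)\ge(1-f(\mathbf x))W(x^+)$. Exchanging the two classes of $\mathbf x$ yields the reverse inequality. Taking a single action as the forward class proves the lemma. ∎

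**Lemma C.3 (Realizing a Trap).** *Suppose that $\Psi$ has a trap. The pipeline fails exponentially in each of these cases:*

- *(A) The prior is plain and $\ell(x)=|x|$.*
- *(B) The prior is the hindsight prior and $\ell(x)=x^1$.*
- *(C) The prior is of either kind, $K\ge L+2$, and $\ell(x)=x^1$.*

*In (A) and (B) the data is pooled from two Markovian demonstrators. In (C) it has order $L+2$ and does not depend on $K$.*

*Proof.* **First, the Datasets.** In (A) and (B), use a corridor with $J=M$.

In (C), use $J=L$ and replace each action by two copies with tags $0$ and $1$. Given $z$, generate the untagged trajectory as before. Independently draw $L+1$ consecutive tags uniformly, and extend them in both directions by $\omega_t=\omega_{t-L-1}\oplus z$. The shift acts bijectively on blocks of $L+1$ tags. Hence the process is stationary, and every such block is uniform and independent of $z$ and the untagged trajectory.

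The critic sees only $L+1$ tags, so it is unchanged. A context of length $L+2$ reveals $z=\omega_{t-1}\oplus\omega_{t-L-2}$ and determines the next tag, so the data has order $L+2$. Tagging changes $\rho_{\min}$ by at most a polynomial factor.

Start the policy at state $0$, in a context generated by demonstrator 1. In (C), every action in the support of the prior carries the tag of demonstrator 1. The prior therefore remains that of demonstrator 1 throughout.

**Second, What the Rule Sees.** Consider an action of weight $y_a$ at site $i$. In all cases its critic value is $Q(i,a)=\sum_zy_a^zQ^z(i,a)/|y_a|$. Its prior probability is proportional to
$$\tilde p_a=\begin{cases}|y_a|&\text{in (A)},\\ |y_a|\,Q(i,a)&\text{in (B)},\\ y_a^1\ \text{ or }\ y_a^1\,Q^1(i,a)&\text{in (C), for the plain or hindsight prior}.\end{cases}$$
Let $\hat y_a\in\mathcal X$ be the unique vector with $\ell(\hat y_a)=\tilde p_a$ and $q(\hat y_a)=Q(i,a)$. The policy at site $i$ is then exactly $\Psi(\hat{\mathbf y}_i)$.

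By Lemma C.1, $\hat y_a=y_a+O(\eta)$ uniformly in $n$. Moreover, $\hat y_a$ depends continuously on the corridor's weights, because each $Q^z$ solves a discounted Bellman system with continuous coefficients.

**Third, Reproducing the Last Site Exactly.** Let $n$ be a multiple of $r$, and repeat the trap along the corridor. For $i\equiv0\pmod r$, let $\mathbf y_i$ vary in the closed sup-norm ball of radius $\varepsilon$ about $\mathbf x_r$. Restore (4) by shifting, in each neighboring site, one weight that points toward $i$. These shifts are continuous and of size $O(\varepsilon)$.

Choose $\varepsilon$ small enough for two conditions to hold. All weights, including $y_n^+-\delta$, must stay in a compact subset of $\mathcal X$. Also, every list within $\varepsilon$ of a non-varying site must be close enough for (6). Then choose $\eta$ so that $\|\hat{\mathbf y}_i-\mathbf y_i\|_\infty\le\varepsilon$ for all $i$, and take $\Lambda$ and $C_0$ from Lemma C.1.

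The map
$$(\mathbf y_i)_{i\equiv0}\ \longmapsto\ (\mathbf x_r+\mathbf y_i-\hat{\mathbf y}_i)_{i\equiv0}$$
sends the product of balls continuously into itself. Brouwer's theorem gives a fixed point, at which $\hat{\mathbf y}_i=\mathbf x_r$ for every $i\equiv0\pmod r$.

**Finally, the Hitting Time.** The probabilities $f_i=f(\hat{\mathbf y}_i)$ satisfy (6) in every period. If one of them vanishes, the goal is never reached. Otherwise (6) forces all $f_i<1$, and (5) gives $\mathbb P(T\le t)\le t\,\theta^{n/r}$. Lemma C.1 supplies the remaining conditions for exponential failure. ∎

### C.2 Proof of Theorem 3.1

**First, the Listed Pipelines Are Safe.** For $\psi(R)=1-\lambda+\lambda R$, define
$$F(c,a)=\mathbb E\big[\psi(R_0)\,\mathbf 1[c_0^K=c,\ a_0=a]\big],\qquad F(c)=\sum_aF(c,a).$$
Each listed pipeline executes $\pi(a\mid c)=F(c,a)/F(c)$. In part (b), the plain prior corresponds to $\lambda=0$ and the hindsight prior to $\lambda=1$.

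Let $P$ be the transition matrix of $\pi$, restricted to observed contexts that do not end in $g$. For such a context $c'$, stationarity, deterministic transitions and (1) give
$$\sum_cF(c)P(c,c')\le\mathbb E\big[\psi(R_{-1})\mathbf 1[c_0^K=c']\big]=\mathbb E\big[\psi(\gamma R_0)\mathbf 1[c_0^K=c']\big].\tag{12}$$
The right side equals $F(c')-\frac\lambda H\mathbb E\big[R_0\mathbf 1[c_0^K=c']\big]$. This is at most $(1-\nu)F(c')$, where $\nu=\lambda q_{\min}/H$. Iterating, and using $\sum_cF(c)\le1$, we get
$$F(c)\,\mathbb P_c(T>t)\le(1-\nu)^t.\tag{13}$$
Since $F(c)\ge\rho_{\min}q_{\min}\ge\kappa^{-2}$, for $\lambda>0$ this gives $\mathbb E[T]\le1+\lambda^{-1}\kappa^2(1+2\log\kappa)$.

For $\lambda=0$, the data distribution $\rho$ of contexts is stationary for the policy. By Kac's formula, excursions from $c$ have mean length at most $1/\rho(c)$. Each begins with action $a$ with probability $\rho(c,a)/\rho(c)$. By Wald's identity, the expected time from $c$ until the pair $(c,a)$ is used is at most $1/\rho(c,a)\le\kappa$. There are at most $\kappa$ observed contexts, and $q_{\min}>0$ provides a path of observed pairs to the goal. Hence $\mathbb E[T]\le\kappa^2$.

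**Second, Only Affine Rules Remain.** Suppose that the pipeline does not fail exponentially on data from two Markovian demonstrators. By Lemma C.3 the corresponding $\Psi$ has no trap, so Lemma C.2 applies.

For the plain prior, substitute $x_a=p_a(1-q_a,\,q_a)$ to obtain
$$\Phi_a\propto p_a\big(w_0+(w_1-w_0)q_a\big).$$
A strictly decreasing weight strictly lowers the means of both $q$ and $\log q$ when $q$ is not constant. Since $\Phi$ is improving, $w_1\ge w_0$. This is (3) with $\lambda=1-w_0/w_1$.

For the hindsight prior, substitute $x_a=p_a(1/q_a-1,\,1)$ to obtain
$$\Phi_a\propto p_a\big(w_1+w_0(1/q_a-1)\big).\tag{14}$$
This weight is strictly decreasing unless $w_0=0$. Hence $\Phi(p,q)=p$.

**Finally, Unequal Contexts.** It remains to show that (3) with $\lambda>0$ fails exponentially for the plain prior when $K\ne L$. Normalize its weight as $1+\mu(q-\frac12)$, where $\mu\in(0,2]$.

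Use the corridor in which every site is $\big((3,1),(1,3)\mid(4,4)+\delta\big)$, with $J=2M$. Give the $(M+1)$-st state of each approach two parallel actions, the *cues* $0$ and $1$. Demonstrator 0 always plays cue $0$, and demonstrator 1 tosses a fair coin. The state process is unchanged, so the proof of Lemma C.1 still applies.

At the cue state, both contexts are uninformative. At the site, the longer context contains the cue and the shorter one does not. We compute limits as $\delta,\eta\to0$, which are uniform in $i$ and $n$.

The cues have weights $(8,4)$ and $(0,4)$. Their prior is $(\frac34,\frac14)$ and their critic values are $(\frac13,1)$. The policy therefore plays them with probabilities $\frac{6-\mu}8$ and $\frac{2+\mu}8$. Below we list the forward action first, and *drift* means forward probability minus backward probability.

*Case $K>L$.* The critic is $(\frac12,\frac14,\frac34)$. The prior is proportional to $(12,7,5)$ after cue $0$ and to $(4,1,3)$ after cue $1$. The respective drifts are $\frac{\mu}{48-\mu}$ and $-\frac\mu{16+\mu}$. The overall drift is
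$$\frac\mu8\left(\frac{6-\mu}{48-\mu}-\frac{2+\mu}{16+\mu}\right)<0,$$
because the first fraction is below $\frac18$ and the second is above $\frac18$.

*Case $K<L$.* The prior is $(\frac12,\frac14,\frac14)$. After cue $1$ the critic is $(1,1,1)$, and the drift is zero. After cue $0$ the critic is $(\frac13,\frac17,\frac35)$. The backward values average $\frac{13}{35}>\frac13$, so the drift is negative.

In both cases, sufficiently small fixed $\delta$ and $\eta$ keep every $f_i$ below a constant smaller than $\frac12$. Inequality (5) gives exponential failure. ∎

### C.3 Proof of Theorem 3.2

**First, Short Memory.** Let the data have order $k\le\min(K,L+1)$. Put $V(c)=\mathbb E[R_0\mid c_0^k=c]\ge q_{\min}$ and $V_t=V(c_t^k)$. Since $k\le K$, the plain prior $\beta$ is the collector's true conditional law, and the policy produces only observed contexts.

Since $k\le L+1$, the pair $(c_t^L,a_t)$ determines $c_{t+1}^k$. Therefore
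$$Q_L(c_t^L,a_t)=(1-\gamma)\mathbf 1[s_{t+1}=g]+\gamma V_{t+1}.\tag{15}$$
The same formula holds for $Q_K$, and $\sum_a\beta_aq_a=V_t$.

For the plain prior, improvement gives $\sum_a\Phi_aq_a\ge V_t$ directly. For the hindsight prior we have $p_a=\beta_aq_a/V_t$, and Jensen's inequality gives the same conclusion:
$$\log\sum_a\Phi_aq_a\ \ge\ \sum_a\Phi_a\log q_a\ \ge\ \sum_ap_a\log q_a=\log V_t+D_{\mathrm{KL}}(p\,\|\,\beta)\ \ge\ \log V_t .$$

Combining this with (15) and $Q_L\le1$, induction on $t$ yields
$$q_{\min}\le V_0\le\mathbb P(T\le t)+\gamma^t\,\mathbb E\big[V_t\mathbf 1[T>t]\big]\le\mathbb P(T\le t)+\gamma^t .$$
For $t=\lceil H\log(2/q_{\min})\rceil$, the goal is thus reached within $t$ steps with probability at least $q_{\min}/2$, from every observed context. Repeating over blocks of $t$ steps proves (a).

**Second, One More Step.** Take $\ell(x)=x^1$. If $\Psi$ had no trap, Lemma C.2 would give (14). Improvement in either sense would then force $\Phi(p,q)=p$. So $\Psi$ has a trap, and case (C) of Lemma C.3 proves (b). ∎

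### C.4 Proofs of Propositions 4.1 and 4.2

**Proposition 4.1.** The instance is the corridor with $\delta=0$, $J=0$ and $\Lambda=n$. The forward weights at site $i$ are $(1-u_i^+,u_i^+)$ and $(u_i^+,1-u_i^+)$. The backward weights are defined in the same way from $u_i^-$.

With zero flux, (7) gives $\bar T=O(n^2)$. The derivation of (8) is unchanged, so the critic equals $q(y_a)+O(1/n)$ uniformly. Hence $\log\frac{1-f_i}{f_i}=\xi_i+O(1/n)$, where
$$\xi_i=\log\frac{w(u_i^-)+w(1-u_i^-)}{w(u_i^+)+w(1-u_i^+)}.$$
These variables are independent, identically distributed and bounded, with mean $0$ and variance $\sigma^2$. Put $S_i=\xi_1+\dots+\xi_i$ and $f_0=1$. First-step analysis gives
$$\mathbb E[T]=\sum_{0\le j\le i\le n}\frac1{f_j}\prod_{l=j+1}^i\frac{1-f_l}{f_l}.$$
There are $O(n^2)$ terms, and each $1/f_j$ is bounded. Thus
$$\log\mathbb E[T]=\max_{0\le j\le i\le n}(S_i-S_j)+O(\log n).$$
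Donsker's theorem and the continuous mapping theorem give the limit. ∎

**Proposition 4.2.** Apply (12) with $\psi(R)=R^\alpha$. Its right side equals $\gamma^\alpha F(c')$, so (13) holds with $1-\nu=\gamma^\alpha$. Jensen's inequality gives $F(c)\ge\rho_{\min}q_{\min}^\alpha$. ∎
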